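\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newcommand{\ourparagraph}[1]{{\smallskip\noindent{\bf #1.}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[2]{\llbracket #1; #2 \rrbracket}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{recall}{Recall}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\bf The Least Leakage of Secure Three-Party Affine Computations\\ under a Common Prior on a Bounded Range}
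\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A secure multi-party protocol hides everything about its inputs except what its output implies. For three-party affine computations, with output $\beta Y+\gamma Z$, Ah-Fat and Huth computed this leakage when the inputs are uniform on intervals. We ask how small it can be when $Y$ and $Z$ are independent and share a prior of entropy at least $h$ on an interval of $N$ integers. For non-zero coprime coefficients with $\gamma\ge\max(|\beta|,2)$, we answer with one explicit formula in $\log\gamma$, $\log N$ and $h$, valid whatever their relative sizes. It is exact up to an arbitrarily small change $\eps$ in one numerical coefficient and an additive constant that depends only on $\eps$. It covers the Shannon leakage of all common priors, and the min-entropy leakage of priors that are uniform on an arbitrary subset. In the latter case it describes the smallest sums of dilates $\beta A+\gamma A$ at every density. We also locate the critical entropy above which the leakage must be at least $\frac12\log(\beta^2+\gamma^2)-\eps$ and $\log(|\beta|+\gamma)-\eps$ respectively.
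\end{abstract}

\section{Introduction}

Secure Multi-party Computation (SMC) lets mutually distrustful parties evaluate a public function on private data, with the guarantee that the protocol discloses no more than the output does \cite{yao,bgw}. The guarantee is silent on how much the output discloses. That amount depends on the function and on what the attacker believed beforehand, and the parties need to know it before they agree to take part.

Ah-Fat and Huth \cite{ah} determined it for affine three-party computations under uniform beliefs. Once the attacker's input is fixed, the output is essentially $O=\beta Y+\gamma Z$ with coprime $\gamma\ge|\beta|$. Let both inputs be uniform on $N$ consecutive integers. Their formula shows that the min-entropy leakage is $\log N$, a total loss, when $N\le\gamma$, and that it tends to $\log(|\beta|+\gamma)$ as $N$ grows. For other beliefs they obtain bounds. However, their upper bound on privacy does not involve the coefficients, and it forces no leakage at all when the two inputs have the same prior. This leaves open whether a loss of about $\log\gamma$ is a property of the function or an artefact of the uniform prior.

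We answer this question for inputs drawn independently from a common prior. Three quantities matter: the size of the coefficients, the size of the input range, and the entropy $h$ of the prior. Our main result, Corollary~\ref{cor:main}, expresses the least possible leakage in terms of these three, with errors that are uniform in all of them. We treat Shannon entropy for arbitrary priors, and min-entropy for priors that are uniform on an arbitrary subset of the range. The formula has three regimes. In the first, the least leakage is close to $\sqrt h$ for Shannon entropy and to $\sqrt{2h}$ for min-entropy, however large the coefficients are. In the second, it is governed by the number of base-$\gamma$ digits that fit in the range. In the third, no prior improves on the uniform one by more than a constant. Theorem~\ref{thm:threshold} locates the boundary of the third regime and gives the sharp value of the leakage beyond it.

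\ourparagraph{Outline of Paper}
Section~\ref{sec:method} describes the results and the ideas behind them, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} sets up the model. Section~\ref{sec:digits} studies the entropy created by adding two digits. Section~\ref{sec:formula} proves the formula and Section~\ref{sec:threshold} proves the threshold. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

\ourparagraph{Notations}
Logarithms are natural. We write $\lr ab$ for $\{a,\dots,b\}$. Discrete distributions have finite support. Shannon entropy, mutual information and relative entropy are $\HH$, $\II$ and $\KL$, and differential entropy is $\HH_{\rm d}$. The binary entropy is $\chi(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$; it satisfies $\chi<1$ and $\int_0^1\chi=\frac12$. We put $\beta A+\gamma A=\{\beta y+\gamma z\mid y,z\in A\}$. For a non-zero integer $q$, the residues of $Y$, $Z$ and $O$ in $\lr0{|q|-1}$ are $Y_q$, $Z_q$ and $O_q$.

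\section{Methodology}
\label{sec:method}

Let $\ell=\log\gamma$ and $b=\log N$, and let $R=\lceil b/\ell\rceil$ be the number of digits of an input in base $\gamma$. Up to the errors stated in Corollary~\ref{cor:main}, the least leakage is
\[
\min\Big\{\ell,\ \min_{1\le n\le R}\,(d_n+cn)\Big\}.
\]
Here $c=\frac14$ for Shannon entropy and $c=\frac12$ for min-entropy. The term $d_n$ is $h/n$, with a correction at $n=R$ because the leading digit may be incomplete. The next example shows where the two terms come from.

\begin{example}
Let $O=Y+1000Z$, with both inputs uniform on a set $A$ of $729$ integers. We define $A$ by letting each base-$1000$ digit range over an initial interval. In the four choices below no carry occurs, so the outputs can be counted digit by digit.
\[
\begin{array}{l|l|r}
\text{values per input digit}&\text{values per output digit}&|A+1000A|/|A|\\\hline
729&729,729&729\\
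27,27&27,53,27&53\\
3,9,9,3&3,11,17,11,3&\approx25.4\\
3,3,3,3,3,3&3,5,5,5,5,5,3&\approx38.6
\end{array}
\]
The min-entropy leakage is the logarithm of the last column. In the first row the attacker always recovers $Y$. In the third, the best guess succeeds with probability below $3.5\%$.
\end{example}

Our proofs develop the following observations.
\begin{enumerate}
\item The output has one more digit than the inputs. If the entropy is shared among $n$ digits, the extra digit costs about $h/n$.
\item Every other output digit is the sum of two input digits, and this addition creates entropy. With the best digit sizes, which follow a row of Pascal's triangle, the total cost is about $h/n+cn$. Theorem~\ref{thm:upper} builds such priors inside the prescribed range.
\item An arbitrary prior has dependent digits, and a sum of two digits modulo $\gamma$ may create no entropy if they resemble a subgroup. Lemma~\ref{lem:gain} shows that subgroups are the only obstacle.
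\item We therefore read the inputs in a mixed radix, chosen from the divisors of $\gamma$ to suit the prior. At each position, Lemma~\ref{lem:cyclic} gives one of three outcomes. Either some divisor yields a digit whose entropy is at most a constant times the entropy created, or the full digit creates the expected amount, or it has almost maximal entropy. In the last case the leakage is already about $\ell$.
\item The contributions are added with weights that increase linearly from $0$ to $1$ (Lemmas~\ref{lem:chain} and~\ref{lem:main}). Digits of the first kind then pay for their own entropy and need not be counted. Each counted digit multiplies the modulus by $\gamma$, which is how the range enters the bound.
\end{enumerate}

\section{Related Works}
\label{sec:related}

\subsection{Information Flow in Secure Multi-party Computation}

Min-entropy leakage measures the improvement of an attacker's best single guess \cite{smith}. We use the model of attackers, targets and spectators of \cite{ah18,ah}. Scalable analyses exist for affine functions \cite{ah} and for small auctions \cite{ah20}. Baccarini, Blanton and Zou \cite{bbz} study the disclosure of an average under several standard distributions. Here we keep the function unchanged and minimise over the common prior.

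\subsection{Sums of Dilates}

For fixed coprime coefficients, Bukh \cite{bukh} proved that $|\beta A+\gamma A|\ge(|\beta|+|\gamma|-o(1))|A|$. For $1\le\beta<\gamma$, Balog and Shakan \cite{bs} obtained
\[
|\beta A+\gamma A|\ge(\beta+\gamma)|A|-(\beta\gamma)^{(\beta+\gamma-2)(\beta+\gamma-3)+1}.
\]
This is informative only for sets that are exponentially large in the coefficients. They also used sets with restricted digits to show that the error cannot be polynomial in $\gamma$. For a transcendental ratio, the least value of $\log(|\beta A+\gamma A|/|A|)$ has order $\sqrt{\log|A|}$, by a construction of Konyagin and \L aba \cite{kl} and a theorem of Conlon and Lim \cite{cl}. Fixed algebraic coefficients are treated in \cite{cl2}.

These are the closest results to ours. None of them accounts for the range of the inputs, or gives matching bounds when the coefficients grow with the set. Our construction refines the digit examples of \cite{bs,kl}. Passing to a residue class in which the inputs are fully distributed modulo both coefficients, as we do in Section~\ref{sec:threshold}, is an idea from \cite{bs}.

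\subsection{Entropy of Sums}

Tao \cite{tao} proved that adding two independent copies of an integer variable of large entropy creates at least $\frac12\log2-o(1)$ of entropy. Gavalakis, Goh and Kontoyiannis \cite{ggk} treated prime cyclic groups and unequal summands, and Wang \cite{wang} obtained the sharp constant for unequal summands. We need a weighted version for cyclic groups of any order, and for coupled summands as well as independent ones. We prove it in Section~\ref{sec:digits} with established tools: Freiman's theorem as used in \cite{tao}, smoothing by uniform noise as in \cite{nsj}, Bogolyubov's Fourier argument, the level-set proof of the Pr\'ekopa--Leindler inequality, and the passage from variables to sets of Green, Manners and Tao \cite{gmt}. Splitting the entropy of a sum along quotients or scales is also a known technique \cite{gmt,hochman}. What we add is the adaptive radix and the weighted accounting that make the result sharp and uniform.

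\section{Information Flow Analysis under a Common Prior Belief}
\label{sec:model}

An attacker, a target and a spectator compute a function that is affine in the inputs $Y$ of the target and $Z$ of the spectator. The attacker's own input is a known constant, so the output has the form $\alpha+\beta Y+\gamma Z$ with integer coefficients.

\begin{assumption}
The inputs $Y$ and $Z$ are independent and have the same distribution $p$ on $\lr0{N-1}$, where $N\ge2$.
\end{assumption}

This describes two parties drawn from one population. Some link between the priors is necessary: if $Y$ is a multiple of $\gamma$ and $Z$ a multiple of $\beta$, the computation reduces to a plain sum.

The leakages below are unchanged if we subtract $\alpha$, rescale the output or exchange $Y$ and $Z$. We exclude the trivial case of a zero coefficient, and the case $|\beta|=|\gamma|$, for which see \cite{tao,wang}.

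\begin{assumption}
The output is $O=\beta Y+\gamma Z$, where $\beta\neq0$, $\gcd(\beta,\gamma)=1$ and $\gamma\ge\max(|\beta|,2)$.
\end{assumption}

The Shannon leakage is $\II(Y;O)=\HH(O)-\HH(p)$. The min-entropy leakage is $\HH_\infty(Y)-\HH_\infty(Y\mid O)$, where $\HH_\infty(Y)=-\log\max p$, $\HH_\infty(Y\mid O)=-\log\V(Y\mid O)$ and
\begin{equation}\label{eq:vuln}
\V(Y\mid O)=\sum_o\ \max_{\beta y+\gamma z=o}p(y)p(z).
\end{equation}
If $p$ is uniform on a set $A$, every feasible output contributes $|A|^{-2}$, as observed for intervals in \cite{ah}. The min-entropy leakage is then $\log(|\beta A+\gamma A|/|A|)$.

\begin{definition}
Let $\ell=\log\gamma$, $b=\log N$, $R=\lceil b/\ell\rceil$ and $0\le h\le b$.
\begin{enumerate}
\item $\Lambda_1(h)$ is the least Shannon leakage among priors with $\HH(p)\ge h$.
\item $\Lambda_\infty(h)$ is the least min-entropy leakage among priors uniform on a set $A\subseteq\lr0{N-1}$ with $\log|A|\ge h$.
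\item For $n\in\lr1R$ we put $d_n=h/n$, except that for $R\ge2$ we put
\[
d_R=\max\Big\{\frac hR,\ \ell-\frac{b-h}{R-1}\Big\}.
\]
For $x>0$ we put $G_x(h)=\min_{n\in\lr1R}(d_n+xn)$.
\end{enumerate}
\end{definition}

We treat both measures at once. Throughout, $\tau\in\{1,\infty\}$, with $c=\frac14$ if $\tau=1$ and $c=\frac12$ if $\tau=\infty$.

\begin{definition}
Let $y\sim\mu$ and $z\sim\nu$ take values in an abelian group. The \emph{$1$-optimal} coupling of $y$ and $z$ is the independent one. An \emph{$\infty$-optimal} coupling is one that maximises $\HH(y+z)$. Let $S_\tau(\mu,\nu)$ be the value of $\HH(y+z)$ under a $\tau$-optimal coupling. For $\theta\in[0,1]$, the \emph{gain} is
\[
\Gamma^\theta_\tau(\mu,\nu)=S_\tau(\mu,\nu)-(1-\theta)\HH(\mu)-\theta\HH(\nu).
\]
Finally, we put $\delta_\tau(p)=S_\tau(\beta Y,\gamma Z)-\HH(p)$.
\end{definition}

For independent $y$ and $z$ we have
\begin{equation}\label{eq:gain}
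\Gamma^\theta_\infty\ \ge\ \Gamma^\theta_1=(1-\theta)\II(z;y+z)+\theta\II(y;y+z)\ \ge\ 0.
\end{equation}
The Shannon leakage is $\delta_1(p)$, and $\delta_1(p)\le\delta_\infty(p)$. If $p$ is uniform on $A$, then $\delta_\infty(p)\le\log(|\beta A+\gamma A|/|A|)$. Hence lower bounds for $\delta_\tau$ give lower bounds for $\Lambda_\tau$.

\section{Entropy gained by adding two digits}
\label{sec:digits}

The Ruzsa distance is $\dist(x,y)=\HH(x-y)-\frac12\HH(x)-\frac12\HH(y)$, computed with independent $x$ and $y$. It is symmetric and non-negative. We identify a finite subgroup with its uniform distribution.

\begin{recall}[{\cite[Lemma 1.1 and Proposition 1.3]{gmt}}]\label{rec:gmt}
In any abelian group, $\dist$ satisfies the triangle inequality. If $w$ is independent of the pair $(x,x')$, then
\[
\HH(x-x')\le\HH(x+w)+\HH(x'+w)-\HH(w).
\]
There is an absolute constant $\eps_0\in(0,\frac1{40}]$ such that, if $\dist(x,y)\le\eps_0$, some finite subgroup $G_0$ satisfies $\dist(x,G_0)\le12\dist(x,y)$.
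\end{recall}

\begin{recall}[Freiman's theorem \cite{gr}, in proper form \cite{tv}]\label{rec:freiman}
For every $K$ there is $C$ with the following property. A finite non-empty subset $T$ of an abelian group with $|T-T|\le K|T|$ lies in a translate of a set
\[
P=\{g_0+n_1v_1+\dots+n_kv_k\mid g_0\in G_0,\ |n_i|\le N_i\}.
\]
Here $G_0$ is a finite subgroup, the $N_i$ are positive integers, $k\le C$ and $|P|\le C|T|$. Moreover, the sums $g_0+\sum n_iv_i$ with $|n_i|\le2N_i$ are pairwise distinct.
\end{recall}

\begin{recall}[see \cite{ct}]\label{rec:epi}
For $x,y>0$ we have $\log(x+y)=\max_\theta\,[(1-\theta)\log x+\theta\log y+\chi(\theta)]$. Independent bounded real variables $U,U'$ with bounded densities satisfy the entropy power inequality
\[
\HH_{\rm d}(U+U')\ge(1-\theta)\HH_{\rm d}(U)+\theta\HH_{\rm d}(U')+\tfrac12\chi(\theta),
\]
as well as $\HH(\lfloor U\rfloor)\ge\HH_{\rm d}(U)$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$.
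\end{recall}

\subsection{Distributions far from subgroups}

\begin{lemma}\label{lem:flat}
For all $B,\eta>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $\mu,\nu$ be distributions on $\lr{-n}n$ whose masses are all at most $B/n$. Then $\Gamma_\tau^\theta(\mu,\nu)\ge2c\chi(\theta)-\eta$ for all $\theta$.
\end{lemma}

\begin{proof}
By (\ref{eq:gain}) we may assume that $0<\theta<1$.

\emph{Case $\tau=1$.} Let $f=\mu*\nu$, and take Fourier transforms modulo $Q=10n$. By Parseval's identity, $\sum|\hat\mu|^2$ and $\sum|\hat\nu|^2$ are at most $10B$. So, given $\zeta>0$, at most $10B/\zeta^2$ frequencies $\xi$ have $|\hat\mu(\xi)|\ge\zeta$. By Dirichlet's theorem, some integer $t\ge1$, bounded in terms of $B$ and $\zeta$, satisfies $|e^{2\pi it\xi/Q}-1|\le\zeta$ for all of them. For $n\ge t$, the Cauchy--Schwarz inequality gives
\[
\|f-f(\cdot-t)\|_1^2\le\sum_\xi|\hat\mu(\xi)|^2|\hat\nu(\xi)|^2|e^{2\pi it\xi/Q}-1|^2\le40B\zeta^2 .
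\]
We choose $\zeta$ so that this equals $\eta^2$. Let $W$ be an independent fair bit. The distributions $f$ and $f(\cdot-t)$ share a part of mass at least $1-\eta$, which carries no information on $W$. Hence
\[
\HH(y+z+tW)-\HH(y+z)=\II(W;y+z+tW)\le\eta.
\]
Write $y=\bar y+ty'$ and $z=\bar z+tz'$ with $\bar y,\bar z\in\lr0{t-1}$. Then
\[
\HH(y+z+tW)\ge\HH(\bar y+\bar z\bmod t)+\HH(y'+z'+W\mid\bar y,\bar z).
\]
The first term is at least $(1-\theta)\HH(\bar y)+\theta\HH(\bar z)$. We may realise $W$ as $\lfloor U+U'\rfloor$, with $U,U'$ independent and uniform on $[0,1)$. Recall~\ref{rec:epi}, applied conditionally to $y'+U$ and $z'+U'$, bounds the second term below by $(1-\theta)\HH(y'\mid\bar y)+\theta\HH(z'\mid\bar z)+\frac12\chi(\theta)$. Adding the two bounds proves this case.

\emph{Case $\tau=\infty$.} Let $f$ be the distribution of $y+z$ under an optimal coupling. It is positive on the sum of the two supports, since otherwise a small move towards the independent coupling would increase its entropy. By first-order optimality, the same coupling maximises $\E[-\log f(y+z)]$ with $f$ held fixed. Linear programming duality then gives positive functions $\varphi,\psi$ on the supports such that $\varphi(y)\psi(z)\le f(y+z)$ and $S_\infty=-\E\log\varphi(y)-\E\log\psi(z)$. With $\Sigma=\sum_o\max_{y+z=o}\varphi(y)\psi(z)\le1$, we obtain
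\[
S_\infty\ge\log\Sigma-\E\log\varphi(y)-\E\log\psi(z).
\]
The right side is unchanged when $\varphi$ and $\psi$ are rescaled, so we now assume that both have maximum $1$.

Put $P=\sum\varphi^{1/(1-\theta)}$ and $Q=\sum\psi^{1/\theta}$. For $s\in(0,1)$, the sets $\{\varphi^{1/(1-\theta)}\ge s\}$ and $\{\psi^{1/\theta}\ge s\}$ are non-empty, and every $o$ in their sum contributes at least $s$ to $\Sigma$. Integrating the inequality $|A+A'|\ge|A|+|A'|-1$ over $s$ gives $\Sigma\ge P+Q-1$.

Let $\psi(z_0)=1$ and $\zeta=\nu(z_0)\le B/n<1$. Gibbs' inequality, applied to $y$ and to $z$ conditioned on $z\ne z_0$, gives
\begin{align*}
-\E\log\varphi(y)&\ge(1-\theta)\big(\HH(\mu)-\log P\big),\\
-\E\log\psi(z)&\ge\theta\big(\HH(\nu)-\chi(\zeta)-(1-\zeta)\log(Q-1)\big).
\end{align*}
By Recall~\ref{rec:epi}, $\log\Sigma\ge(1-\theta)\log P+\theta\log(Q-1)+\chi(\theta)$. Also $\log\Sigma\ge(1-\theta)\log P$, as $\Sigma\ge P\ge1$. Averaging these two bounds with weights $1-\zeta$ and $\zeta$ yields $\Gamma_\infty^\theta\ge(1-\zeta)\chi(\theta)-\chi(\zeta)$, which suffices for large $n$.
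\end{proof}

\begin{lemma}\label{lem:gain}
For every $\eta\in(0,1)$ there is $L(\eta)$ with the following property. Let $\nu$ be a distribution on an abelian group with $\dist(\nu,G_0)>L(\eta)$ for every finite subgroup $G_0$. Then $\Gamma^\theta_\tau(\mu,\nu)\ge2c\chi(\theta)-\eta$ for all $\mu$, $\theta$ and $\tau$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails. We show that $\nu$ is within $\cO(1)$ of a finite subgroup, where implied constants depend only on $\eta$. Fix $\zeta\in(0,\frac12)$ with $3\zeta+\chi(\zeta)\le\eta$. Let $y\sim\mu$ and $z\sim\nu$ be independent, and let $w=y+z$ have distribution $f$. By (\ref{eq:gain}) we have $\chi(\theta)>\eta$ and $\Gamma_1^\theta<1$. Thus $\theta$ is bounded away from $0$ and $1$, and $\II(y;w)$ and $\II(z;w)$ are $\cO(1)$.

The variable $\log(\nu(z)/f(w))$ has mean $\II(y;w)$. Its negative part has mean at most $1$, because $\E[f(w)/\nu(z)]\le1$. The analogous facts hold for $\log(\mu(y)/f(w))$. Hence $\E|\log\mu(y)-\log\nu(z)|=\cO(1)$. Averaging over $y$ inside the absolute value gives $\E|\log\nu(z)+\HH(w)|=\cO(1)$. Moreover, $\sum_s\nu(s)\KL(s+y\,\|\,w)=\II(z;w)$. By Markov's inequality there is a set $T_\nu$ in the support of $\nu$ with $\nu(T_\nu)\ge1-\zeta$ and
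\[
\nu(s)=\cO(e^{-\HH(w)}),\qquad\KL(s+y\,\|\,w)=\cO(1)\qquad(s\in T_\nu).
\]
Define $T_\mu$ symmetrically, and let $T=T_\mu\cup T_\nu$.

If $x$ is independent of $(y,z)$ and takes values in $T_\nu$, then
\begin{equation}\label{eq:inT}
\II(x;x+w)\le\II(x;x+y)\le\max_{s\in T_\nu}\KL(s+y\,\|\,w)=\cO(1).
\end{equation}
Likewise $\II(x;x+w)=\cO(1)$ when $x$ takes values in $T_\mu$, and hence, at a cost of $\log2$, when it takes values in $T$. Choose $(x,x')$ in $T\times T$, independent of $w$, so that $x-x'$ is uniform on $T-T$. Recall~\ref{rec:gmt} gives $|T-T|=\cO(e^{\HH(w)})=\cO(|T|)$.

Take $P$ from Recall~\ref{rec:freiman}. Let $\mu_0$ and $\nu_0$ be $\mu$ and $\nu$ conditioned on $T_\mu$ and $T_\nu$. Their masses are $\cO(1/|P|)$, so under either of them the coordinate $n_i$ has masses $\cO(1/N_i)$.

Suppose that some $N_i$ is large enough for Lemma~\ref{lem:flat} to apply with error $\zeta$. Couple the $i$th coordinates of $y_0\sim\mu_0$ and $z_0\sim\nu_0$ $\tau$-optimally, and draw $y_0,z_0$ independently given these coordinates. The sum $y_0+z_0$ determines the sum of the coordinates. The chain rule and (\ref{eq:gain}) therefore give $\Gamma_\tau^\theta(\mu_0,\nu_0)\ge2c\chi(\theta)-\zeta$. Now draw the indicators of $y\in T_\mu$ and $z\in T_\nu$ independently. Use a $\tau$-optimal coupling when both events hold, and the independent coupling otherwise. Conditioning on the indicators gives
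\[
\Gamma_\tau^\theta(\mu,\nu)\ge(1-\zeta)^2\,\Gamma_\tau^\theta(\mu_0,\nu_0)-\chi(\zeta)\ge2c\chi(\theta)-\eta,
\]
contrary to our supposition.

So every $N_i$ is $\cO(1)$ and $|P|=\cO(|G_0|)$. As $\HH(\nu_0)\ge\log|P|-\cO(1)$ and $P+G_0=P$, we get $\dist(\nu_0,G_0)=\cO(1)$. By (\ref{eq:inT}) and $\HH(\nu_0)\ge\HH(w)-\cO(1)$, we have $\dist(\nu_0,-y)=\cO(1)$. Finally $\dist(\nu,-y)=\cO(1)$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Conditional digits}

\begin{definition}
A \emph{pair of digits} in an abelian group consists of distributions $\mu_\omega$ and $\nu_{\omega'}$ indexed by finitely supported random variables $\omega$ and $\omega'$. The indices are independent unless stated otherwise. We put
\[
a=\E\HH(\nu_{\omega'}),\quad a'=\E\HH(\mu_\omega),\quad u=\E\HH(\mu_\omega*\nu_{\omega'})-a',\quad v=\E\HH(\mu_\omega*\nu_{\omega'})-a,\quad g=u+v.
\]
The pair is \emph{$\eta$-spread} if, with probability at least $1-\eta$, the distribution $\nu_{\omega'}$ is at distance more than $L(\eta)$ from every finite subgroup.
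\end{definition}

Note that $u,v\ge0$, that $\E\Gamma_1^\theta=(1-\theta)u+\theta v$, and that $g=2\,\E\dist(\nu_{\omega'},-\mu_\omega)$, where $-\mu$ is the reflection of $\mu$.

\begin{lemma}\label{lem:spread}
\begin{enumerate}
\item If a pair is $\eta$-spread, then $\E\Gamma_\tau^\theta(\mu_\omega,\nu_{\omega'})\ge2c\chi(\theta)-2\eta$ under every coupling of $\omega$ and $\omega'$.
\item Otherwise, some finite subgroup $G_0$ satisfies $\E\dist(\nu_{\omega'},G_0)\le L(\eta)+g/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from Lemma~\ref{lem:gain} and (\ref{eq:gain}). For the second, let $\omega''$ be an independent copy of $\omega'$. The triangle inequality gives $\E\dist(\nu_{\omega'},\nu_{\omega''})\le g$. With probability more than $\eta$, $\nu_{\omega''}$ is within $L(\eta)$ of a finite subgroup. One such value of $\omega''$ has $\E_{\omega'}\dist(\nu_{\omega'},\nu_{\omega''})\le g/\eta$, and we take its subgroup.
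\end{proof}

For a pair in $\Z/\sigma\Z$ and a positive divisor $m$ of $\sigma$, we write $a(m)$, $g(m)$ and so on for the quantities of the pair reduced modulo $m$. Given $M$, we call a divisor $m>1$ \emph{cheap} if $a(m)\le Mg(m)$.

\begin{lemma}\label{lem:cyclic}
For all $\eta$ and $K$ there are $M$ and $C_1$, independent of $\sigma\geq1$, such that every pair in $\Z/\sigma\Z$ with no cheap divisor has the following properties.
\begin{enumerate}
\item If $m\mid\sigma$ and $g(m)\le\eps_0$, then $a(m)\ge\log m-13g(m)$.
\item If $g(\sigma)\le K$ and the pair is not $\eta$-spread, then $a(\sigma)\ge\log\sigma-C_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L'=L(\eta)+K/\eta$, $M=\max(13,2L'/\eps_0)$ and $C_1=4L'+1$. For $m'\mid m\mid\sigma$, twice the mean distance from $\nu_{\omega'}\bmod m$ to the subgroup of index $m'$ in $\Z/m\Z$ is
\[
e(m,m')=2a(m')+\log(m/m')-a(m).
\]
Since $a(m)\le a(m')+\log(m/m')$ and $a(m')\ge0$, we have
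\begin{equation}\label{eq:e}
a(m')\le e(m,m'),\qquad\log(m/m')\le a(m)+e(m,m').
\end{equation}

Suppose that $g(m)\le\eps_0$ and work modulo $m$. Some $\omega$ has $\E_{\omega'}\dist(\nu_{\omega'},-\mu_\omega)\le g(m)/2$. By Recall~\ref{rec:gmt}, this $-\mu_\omega$ is within $6g(m)$ of a subgroup, of index $m'$ say. Thus $e(m,m')\le13g(m)$. If $m'=1$, the first part follows from (\ref{eq:e}). If $m'>1$, then $m'$ is not cheap, so
\[
13g(m')<a(m')\le13g(m)\le13\eps_0 .
\]
The same argument applies to $m'$ and gives $m''\mid m'$ with $e(m',m'')\le13g(m')<a(m')$. By (\ref{eq:e}), $m''\ne m'$, and therefore $\log2\le2a(m')\le26\eps_0$. This contradicts $\eps_0\le\frac1{40}$.

For the second part, Lemma~\ref{lem:spread} gives $m$ with $e(\sigma,m)\le2L'$, so $a(m)\le2L'$. If $m>1$ then $g(m)<2L'/M\le\eps_0$, and the first part gives $\log m\le2L'+1$. This also holds for $m=1$. By (\ref{eq:e}), $\log\sigma\le a(\sigma)+2L'+\log m\le a(\sigma)+C_1$.
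\end{proof}

\section{Privacy under the most favourable prior beliefs}
\label{sec:formula}

\subsection{Reducing the leakage to a sum over digits}

Fix a prior $p$, and write $h_p=\HH(p)$ and $\delta_\tau=\delta_\tau(p)$. Put $F(q)=\HH(Y_q)=\HH(Z_q)$ and $\Fb(q)=h_p-F(q)$. For positive $q$ and $m$, we have $0\le F(qm)-F(q)\le\log m$, and
\begin{equation}\label{eq:range}
\Fb(q)\le\log(2N/q)\ \text{ if }q\le N,\qquad\Fb(q)=0\ \text{ if }q\ge N.
\end{equation}
Let $\cQ$ be the set of positive integers whose prime factors all divide $\beta\gamma$. For $q\in\cQ$ and $\sigma\in\{\beta,\gamma\}$, define
\[
\Phi(q)=\HH(O\mid Y_q,Z_q)-\Fb(q),\qquad D_\sigma(q)=F(q\sigma)-F(q),\qquad\Psi_\sigma(q)=\Phi(q)-D_\sigma(q).
\]
Thus $\Phi(q)$ is the leakage to an attacker who already knows both inputs modulo $q$, and $\Phi(1)=\delta_1$. Since $\beta$ and $\gamma$ are coprime,
\begin{equation}\label{eq:crt}
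\text{given $(Y_q,Z_q)$, the variables $O_{q\beta\gamma}$ and $(Y_{q\gamma},Z_{q\beta})$ determine each other.}
\end{equation}

\begin{definition}
Let $\omega=Y_{q\gamma}$ and $\omega'=Z_q$. Write $Y=\omega+q\gamma Y'$ and $Z=\omega'+qZ'$, so that
\[
O=\beta\omega+\gamma\omega'+q\gamma(\beta Y'+Z').
\]
The \emph{$\gamma$-pair at $q$} consists of the conditional distributions $\mu_\omega$ of $\beta Y'$ and $\nu_{\omega'}$ of $Z'$, both modulo $\gamma$. A \emph{$\gamma$-step} replaces $q$ by $qm$ for a divisor $m>1$ of $\gamma$. Its pair is the $\gamma$-pair at $q$ reduced modulo $m$. The step is \emph{full} if $m=|\gamma|$. We define $\beta$-pairs and $\beta$-steps by exchanging $(\beta,Y)$ with $(\gamma,Z)$.
\end{definition}

As $\beta$ is invertible modulo $m$, a $\gamma$-step has
\begin{equation}\label{eq:aa}
a=F(qm)-F(q),\qquad a'=F(qm\gamma)-F(q\gamma),\qquad a-a'=D_\gamma(q)-D_\gamma(qm).
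\end{equation}

\begin{lemma}\label{lem:mod}
For every $q\ge1$ we have $\HH(O_q)\ge F(q)$.
\end{lemma}

\begin{proof}
Let $m$ be prime. By symmetry we may assume that $m\nmid\beta$. Then
\[
\HH(O_{qm}\mid O_q)\ge\HH(O_{qm}\mid Y_q,Z)=F(qm)-F(q).
\]
Induction on the number of prime factors gives the result.
\end{proof}

\begin{lemma}\label{lem:mono}
A $\sigma$-step from $q$ to $qm$ satisfies
\[
\Phi(q)-\Phi(qm)\ge u,\qquad\Psi_\sigma(q)-\Psi_\sigma(qm)\ge v.
\]
The functions $\Phi$, $\Psi_\beta$ and $\Psi_\gamma$ are non-negative, and they do not increase when $q$ is replaced by a multiple in $\cQ$. In particular, $D_\sigma(q)\le\Phi(q)\le\delta_1$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider a $\gamma$-step. Let $J(q)=\HH(O\mid Y_{q\gamma},Z_q)$. By (\ref{eq:crt}), $\HH(O\mid Y_q,Z_q)=D_\gamma(q)+J(q)$. Hence
\[
\Phi(q)=J(q)-\Fb(q\gamma),\qquad\Psi_\gamma(q)=J(q)-\Fb(q)=\II(Y;O\mid Y_{q\gamma},Z_q)\ge0.
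\]
The residue of $\beta Y'+Z'$ modulo $m$ is a function of $(Y_{qm\gamma},Z_{qm})$. The chain rule thus gives $J(q)\ge\E\HH(\mu_\omega*\nu_{\omega'})+J(qm)$ for the pair of the step. With (\ref{eq:aa}), this proves both inequalities of the statement.

It remains to see that the step does not increase $\Psi_\beta(q)=\II(Z;O\mid Y_q,Z_{q\beta})$. The variable $Y_{qm}$ is independent of $Z$, and by (\ref{eq:crt}) it is a function of $(O,Y_q,Z_q)$. Therefore
\[
\Psi_\beta(q)=\II(Z;O\mid Y_{qm},Z_{q\beta})\ge\II(Z;O\mid Y_{qm},Z_{qm\beta})=\Psi_\beta(qm).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Let $q_0,\dots,q_T\in\cQ$ be linked by $\gamma$-steps, and let $0=\theta_0\le\dots\le\theta_T=1$. Then
\[
\delta_\tau\ge\sum_{t=1}^T(\theta_t-\theta_{t-1})D_\gamma(q_{t-1})+\sum_{t=1}^T\E\Gamma_\tau^{\theta_t}.
\]
The $t$th expectation concerns the pair of step $t$, under some coupling of its indices. For $\tau=1$ the indices are independent.
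\end{lemma}

\begin{proof}
We build a coupling of $Y$ and $Z$ by revealing $W_t=(Y_{q_t\gamma},Z_{q_t})$ for $t=0,\dots,T$. Draw the two components of $W_0$ independently. Given $W_{t-1}=(\omega,\omega')$, draw the two digits of step $t$ from a $\tau$-optimal coupling of $\mu_\omega$ and $\nu_{\omega'}$. This determines $W_t$. Given $W_T$, draw $Y$ and $Z$ independently from their own conditional distributions. Both marginals are $p$, and for $\tau=1$ the coupling is the independent one.

Since $O_{q_t\gamma}$ is a function of $W_t$, under this coupling
\begin{align*}
\HH(O)&\ge\HH(O_{q_0\gamma})+\sum_t\HH(O_{q_t\gamma}\mid W_{t-1})+\HH(O\mid W_T)\\
&\ge F(q_0\gamma)+\sum_t\big(a'_t+\theta_t(a_t-a'_t)+\E\Gamma_\tau^{\theta_t}\big)+\Fb(q_T).
\end{align*}
We used Lemma~\ref{lem:mod} for the first term and conditional independence for the last. By (\ref{eq:aa}), the right side equals
\[
h_p+D_\gamma(q_T)+\sum_t\theta_t\big(D_\gamma(q_{t-1})-D_\gamma(q_t)\big)+\sum_t\E\Gamma_\tau^{\theta_t}.
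\]
Summation by parts completes the proof.
\end{proof}

\subsection{Bounding the leakage from below}

\begin{lemma}\label{lem:main}
For every $\eps\in(0,\frac14)$ there is $C_0$, depending only on $\eps$, with the following property. Let $q\in\cQ$ satisfy $\Phi(q)<\ell-C_0$, and let $n\ge1$. Then there are $n'\in\lr1n$ and a multiple $q'$ of $q$ such that
\[
\delta_\tau\ge\frac{F(q')-F(q)}{n'}+(c-\eps)n'-C_0,
\]
and either $\Fb(q')=0$, or $n'=n$ and $q\gamma^n\mid q'$.
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\frac12)$ with $3\eta+\chi(\eta)\le\eps$. Put $K=\eta^{-2}$ and take $M$ and $C_1$ from Lemma~\ref{lem:cyclic}. Let $k=\lceil M/\eta\rceil$ and $C_0=\max(C_1,2k+1)$. If $n\le2k$, we take $n'=n$ and $q'=q\gamma^n$, and use $D_\gamma\le\delta_\tau$. Otherwise we make $\gamma$-steps from $q$ in three phases, and declare some of them \emph{counted}.
\begin{enumerate}
\item Make $k$ full steps, and count them.
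\item Repeat the following until $\Fb=0$ or a total of $n-k$ steps have been counted. If the current $\gamma$-pair has a cheap divisor, step by that divisor and do not count the step. Otherwise make a full step and count it.
\item Make $k$ full steps, and count them.
\end{enumerate}
The second phase ends, by (\ref{eq:range}). Let $q'$ be the final modulus and $n'$ the number of counted steps. They satisfy the last assertion of the lemma.

Every counted step of the second phase has $g>K$ or is $\eta$-spread. Indeed, otherwise Lemma~\ref{lem:cyclic} would give $D_\gamma\ge\ell-C_1$ at its starting point, and Lemma~\ref{lem:mono} would give $\Phi(q)\ge\ell-C_0$.

Let $\theta_t$ be the number of counted steps among the first $t$, divided by $n'$. We apply Lemma~\ref{lem:chain} for $\delta_1$ and for $\delta_\tau$, and average with weights $\eta$ and $1-\eta$. Since $\delta_\tau\ge\delta_1$, and $a_t=D_\gamma(q_{t-1})$ for a full step,
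\[
\delta_\tau\ge\frac1{n'}\sum_{t\text{ counted}}a_t+\sum_t\pi_t,\qquad\pi_t=\eta\min(\theta_t,1-\theta_t)\,g_t+(1-\eta)\E\Gamma_\tau^{\theta_t}\ge0.
\]
An uncounted step has $\min(\theta_t,1-\theta_t)\ge k/n'$, so $\pi_t\ge Mg_t/n'\ge a_t/n'$. Together with the first sum, these steps contribute at least $(F(q')-F(q))/n'$.

We claim that a counted step of the second phase has $\pi_t\ge2c\chi(\theta_t)-\eps$. If $\theta_t\notin[\eta,1-\eta]$, the right side is not positive. If $\theta_t\in[\eta,1-\eta]$ and $g_t>K$, then $\pi_t\ge1$. If the pair is $\eta$-spread, Lemma~\ref{lem:spread} gives $\pi_t\ge2c\chi(\theta_t)-3\eta$. This proves the claim. Allowing for the $2k$ steps of the other phases, we obtain
\[
\sum_{t\text{ counted}}\pi_t\ge2c\sum_{j=1}^{n'}\chi(j/n')-\eps n'-2k\ge(c-\eps)n'-2k-1.
\]
Here we used $\sum_j\chi(j/n')\ge n'/2-1$, which holds because $\chi$ is unimodal and less than $1$.
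\end{proof}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,\frac14)$ there is $C$, depending only on $\eps$, such that every prior with $\HH(p)\ge h$ satisfies
\[
\delta_\tau(p)\ge\min\{\ell,G_{c-\eps}(h)\}-C.
\]
\end{theorem}

\begin{proof}
We take $C=C_0+2$ and may assume that $\Phi(1)=\delta_1<\ell-C_0$. Apply Lemma~\ref{lem:main} with $q=1$ and $n=R$. As $\gamma^R\ge N$, both alternatives give $F(q')=h_p$, so
\[
\delta_\tau\ge h/n'+(c-\eps)n'-C_0 .
\]
This suffices unless $n'=R\ge2$. In that case, apply the lemma again with $n=R-1$. Its first alternative gives the same inequality for some $n'<R$, which suffices. In its second alternative, (\ref{eq:range}) gives $F(q')\ge h-b+(R-1)\ell-\log2$, and thus
\[
\delta_\tau\ge\ell-\frac{b-h}{R-1}+(c-\eps)R-C.
\]
The two displayed bounds together give $\delta_\tau\ge d_R+(c-\eps)R-C$.
\end{proof}

\subsection{Constructing favourable priors}

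We call \emph{size} of a variable its Shannon entropy if $\tau=1$, and the logarithm of the cardinality of its support if $\tau=\infty$. Given $\eta\in(0,\frac12)$, we define a constant $\kappa$ and distributions $\varrho_w$ of width $w$.
\begin{itemize}
\item For $\tau=\infty$, let $\kappa=\log2$, and let $\varrho_w$ be uniform on $\Z\cap[-w,w]$.
\item For $\tau=1$, let $\kappa=\frac12\log(2\pi e)$. Fix a symmetrically truncated Gaussian $\xi$ of variance $1$ with $\HH_{\rm d}(\xi)\ge\kappa-\eta$, and let $\varrho_w$ be the distribution of $\lfloor w\xi+\frac12\rfloor$. Its standard deviation is at most $w+\frac12$.
\end{itemize}
By direct counting, or by Recall~\ref{rec:epi}, there is $B=B(\eta)\ge2/\eta$ such that the following holds for $w\ge B$. The distribution $\varrho_w$ is supported in $[-Bw,Bw]$ and has entropy at least $\log w+\kappa-\eta$. If $\tilde w\ge B$ or $\tilde w=0$, the size of $\varrho_w*\varrho_{\tilde w}$ is at most
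\begin{equation}\label{eq:size}
2c\log\big(w^{1/(2c)}+\tilde w^{1/(2c)}\big)+\kappa+\eta .
\end{equation}

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,\frac14)$ there is $C$, depending only on $\eps$, such that
\[
\Lambda_\tau(h)\le\min\{\ell,G_{c+\eps}(h)\}+C.
\]
\end{theorem}

\begin{proof}
Let $\eta=\eps/4$. We choose $C_2$ large in terms of $\eps$, and then $C_3$ large in terms of $\eps$ and $C_2$. The uniform prior on $\lr0{N-1}$ leaks at most $\log(2\gamma)$ in both senses. We may therefore assume that $G_{c+\eps}(h)\le\ell-C_3$.

Let $n$ attain the minimum in $G_{c+\eps}(h)$. If $n=1$, a uniform prior on $\lceil e^h\rceil$ points leaks at most $h+1$, as required. Let $n\ge2$. Comparing $n$ with $n-1$ gives $h/(n-1)-h/n\ge c$, so $d_n\ge c(n-1)$. Put
\[
s=d_n-cn+\eta n+C_2,\qquad w_j=e^s\binom{n-1}j^{2c},\qquad w'_j=e^s\binom nj^{2c},\qquad e_j=|\beta|^j\gamma^{n-1-j}.
\]
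Then $e^s\ge B$ and $s+2cn\le\ell-C_3+C_2$.

\emph{The prior.} Let $i\in\lr0{n-1}$ maximise $w_ie_i$, and let $t=\lfloor\min(w_i,N/e_i)\rfloor$. We have $t\ge1$, since $e_i\le\gamma^{R-1}<N$. For $j\in\lr0{n-1}\setminus\{i\}$, draw $x_j\sim\varrho_{w_j}$ independently. Then draw $x_i$ uniformly among the $t$ integers for which
\[
X=\sum_{j=0}^{n-1}x_j\beta^j\gamma^{n-1-j}
\]
lies in $\lr0{te_i-1}$. Let $p$ be the distribution of $X$. It is supported in $\lr0{N-1}$.

By the choice of $i$, we have $|x_i|\le Bnw_i$. Thus every digit satisfies
\[
|x_j|\le Bn\,e^s2^{2cn}\le Bn(2/e)^{2cn}e^{C_2-C_3}\gamma<\gamma/2.
\]
Successive reductions modulo $\gamma$ recover $x_{n-1},\dots,x_0$ from $X$. In particular, $p$ is uniform on its support when $\tau=\infty$. In both cases,
\begin{equation}\label{eq:HX}
\HH(p)\ge\sum_{j\ne i}\log w_j+(n-1)(\kappa-\eta)+\log t.
\end{equation}

\emph{Its entropy.} Let $P_n=\prod_{j=0}^n\binom nj$. The ratio $P_n/P_{n-1}=n^n/n!$ lies between $e^{n-1}/n$ and $e^n$. Hence $\log P_{n-1}\ge n^2/2-\cO(n\log n)$. Also, $\log t\ge\min\{s,b-(n-1)\ell\}-\log2$. So (\ref{eq:HX}) gives
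\begin{align*}
\HH(p)&\ge(n-1)(s+cn)+\min\{s+cn,\ b-(n-1)\ell\}-\cO(n\log n)\\
&\ge(n-1)d_n+\min\{d_n,\ b-(n-1)\ell\},
\end{align*}
since $(n-1)(\eta n+C_2)$ absorbs the error term. The last expression is at least $h$. For $n=R$, this is the definition of $d_R$. For $n<R$, it holds because $b-(n-1)\ell>\ell\ge d_n$.

\emph{Its leakage.} Let $y_j$ and $z_j$ be the digits of $Y$ and $Z$, with $y_{-1}=z_n=0$. Then $O=\sum_{j=0}^no_j\beta^j\gamma^{n-j}$, where $o_j=y_{j-1}+z_j$. For the $n-1$ indices $j\notin\{i,i+1\}$, (\ref{eq:size}) and Pascal's rule bound the size of $o_j$ by $\log w'_j+\kappa+\eta$. The digit $o_{i+1}$ takes at most $5Bnw'_{i+1}$ values. Given all the other digits, $o_i$ takes at most $2t$ values, because its coefficient is $\pm\gamma e_i$ and $O$ lies in an interval of length less than $2\gamma te_i$. We add these bounds, subtract (\ref{eq:HX}) and use $w'_i\ge w_i$. The leakage is at most
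\[
s+2c\log(P_n/P_{n-1})+2\eta n+\log(10Bn)\le d_n+(c+3\eta)n+C_2+\log(10Bn).
\]
This is at most $d_n+(c+\eps)n+C$ for a suitable $C$.
\end{proof}

We can now state our main result.

\begin{corollary}\label{cor:main}
For every $\eps\in(0,\frac14)$ there is $C$ such that, for all non-zero coprime $\beta,\gamma$ with $\gamma\ge\max(|\beta|,2)$, all $N\ge2$ and all $h\in[0,\log N]$,
\begin{align*}
\min\{\log\gamma,\ G_{1/4-\eps}(h)\}-C&\le\Lambda_1(h)\le\min\{\log\gamma,\ G_{1/4+\eps}(h)\}+C,\\
\min\{\log\gamma,\ G_{1/2-\eps}(h)\}-C&\le\Lambda_\infty(h)\le\min\{\log\gamma,\ G_{1/2+\eps}(h)\}+C.
\end{align*}
In particular, $\Lambda_\tau(h)=(1+o(1))\min\{\log\gamma,G_c(h)\}$ whenever this minimum tends to infinity.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}, and note that $|G_{c\pm\eps}-G_c|\le4\eps G_c$.
\end{proof}

\section{Privacy bounds above the critical entropy}
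\label{sec:threshold}

We now determine when the leakage reaches $\ell$, and remove the additive constant beyond that point. Put
\[
r=\frac b\ell,\qquad\rho=\min\Big\{r,\frac\ell{2c}\Big\},\qquad h^*=\max_{0\le x\le r}(x\ell-cx^2)=\rho\ell-c\rho^2 .
\]
Thus $h^*=\ell^2/(4c)$ for long ranges, where $r\ge\ell/(2c)$, and $h^*=b-cr^2$ for shorter ones. Let
\[
\ell_1=\tfrac12\log(\beta^2+\gamma^2),\qquad\ell_\infty=\log(|\beta|+\gamma).
\]

\begin{theorem}\label{thm:threshold}
For every $\eps\in(0,\frac14)$ there is $C$, depending only on $\eps$, such that the following hold.
\begin{enumerate}
\item If $h\ge h^*+\eps\rho^2+C$, every prior with $\HH(p)\ge h$ has $\delta_\tau(p)\ge\ell_\tau-\eps$. Hence $\Lambda_\tau(h)\ge\ell_\tau-\eps$.
\item If $h\le h^*-\eps\rho^2$, then $\Lambda_\tau(h)\le\ell-\eps\rho/2+C$.
\item We always have $\Lambda_\infty(h)\le\ell_\infty$. If $h\le b-C$, then $\Lambda_1(h)\le\ell_1+\eps$.
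\end{enumerate}
\end{theorem}

\begin{proof}
For part 3, the whole interval has at most $(|\beta|+\gamma)N$ outputs, which settles $\tau=\infty$. For $\tau=1$, use a translate of $\varrho_w$ with $\eta=\eps/2$ and $w=N/(3B)$. Its entropy is at least $\log w+\kappa-\eta\ge h$, and Recall~\ref{rec:epi} gives $\HH(O)\le\kappa+\ell_1+\log(w+1)$.

For part 2, take $n=\lceil\rho\rceil\le R$. We have $d_n\le h/\rho$, because $\ell-(b-h)/(R-1)\le h/r$ when $R\ge2$. Thus $G_{c+\eps/2}(h)\le h/\rho+(c+\eps/2)(\rho+1)\le\ell-\eps\rho/2+1$, and Theorem~\ref{thm:upper} applies.

We turn to part 1, and may assume that $\delta_\tau\le\ell+1$. Put $\eta=\eps/13$, $\zeta=\min(\eps/15,\eps_0)$ and $k=\eta\rho/2+k_0$. Implied constants depend only on $\eps$. We choose $k_0$ large after them, and $C$ large after $k_0$.

If $\rho=r$, then $b\ge h_p\ge b-cr^2+C$, so $r^2\ge C$. Hence either $\rho\ge4k_0$, or $\ell\le\ell/(2c)=\rho<4k_0$. As $h^*\ge\rho\ell/2$, in both cases
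\begin{equation}\label{eq:reserve}
h_p-k\ell\ge C-4k_0^2>0 .
\end{equation}

\emph{Step 1: the first digits reveal little.} Let $C_0$ be the constant of Lemma~\ref{lem:main} for $\eta$. We claim that, for $q\in\cQ$,
\begin{equation}\label{eq:early}
F(q)\le k\ell\quad\Longrightarrow\quad\Phi(q)\ge\ell-C_0 .
\end{equation}
Suppose that $\Phi(q)<\ell-C_0$. Put $s=F(q)/\ell\le r$ and $n=\lfloor r-s\rfloor$. Since $\log q\ge s\ell$, (\ref{eq:range}) gives $\Fb(q\gamma^n)\le(r-s-n)\ell+\log2$. If $n\ge1$, Lemma~\ref{lem:main} gives
\[
F(q')-F(q)\le n'\ell-(c-\eta)n'^2+(C_0+1)n'.
\]
Take $x=n'$ if $n\ge1$ and $\Fb(q')=0$, and $x=r-s$ otherwise. In every case $0\le x\le r-s$ and
\[
\Fb(q)\le x\ell-(c-2\eta)x^2+\cO(1).
\]
Let $y=x+s\le r$. Then $x^2\ge(1-\eta)y^2-s^2/\eta$, so
\[
h_p\le y\ell-(c-3\eta)y^2+s^2/\eta+\cO(1)\le h^*+12\eta\rho^2+s^2/\eta+\cO(1).
\]
The last inequality holds because $y\ell-(c-3\eta)y^2$ attains its maximum on $[0,r]$ at a point not exceeding $2\rho$. Our hypothesis now gives $s^2\ge\eta^2\rho^2+\eta(C-\cO(1))>k^2$. This proves (\ref{eq:early}).

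\emph{Step 2: a starting modulus.} Call $\gamma$ \emph{active}, and call $\beta$ active if $|\beta|>\zeta\gamma$. An active $\sigma$ has $\log|\sigma|=\ell-\cO(1)$. Let $j=\lceil\eta\rho/8\rceil$ and $q_0=|\beta\gamma|^j$. Then $F(q_0)\le(\eta\rho/4+2)\ell\le k\ell$. We claim that $\Psi_\sigma(q_0)=\cO(\rho+1)$ for active $\sigma$.

If $\rho=\ell/(2c)$, this follows from $\Psi_\sigma\le\ell+1$. If $\rho=r$, then $j\le r$ and $b-h_p\le cr^2$. So (\ref{eq:range}) gives $F(\sigma^j)\ge j\log|\sigma|-cr^2-1$. The claim follows, since by Lemma~\ref{lem:mono},
\[
j\Psi_\sigma(q_0)\le\sum_{t=0}^{j-1}\Psi_\sigma(|\sigma|^t)\le j(\ell+1)-F(\sigma^j)\le\cO(j)+cr^2 .
\]

\emph{Step 3: reaching almost uniform digits.} Consider any sequence of steps from $q_0$ that uses only active coefficients, and along which $F\le k\ell$. By (\ref{eq:early}), Step 2 and Lemma~\ref{lem:mono}, there is $B'=\cO(1)$ with
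\begin{equation}\label{eq:budget}
\sum u_t\le C_0+1,\qquad\sum g_t\le B'(\rho+1).
\end{equation}
Put $K=8B'/\eta$ and $\vartheta=e^{-2K-4}$. Take $M$ and $C_1$ from Lemma~\ref{lem:cyclic} for $\vartheta/2$ and $K$. Starting at $q_0$, we apply the following rule. If the $\sigma$-pair of an active $\sigma$ has a cheap divisor, step by it. Otherwise, if the $\sigma$-pair of an active $\sigma$ has $g>\zeta$, make a full $\sigma$-step. Otherwise stop.

Consider an initial part of this process along which $F\le k\ell$. Its cheap steps increase $F$ by at most $MB'(\rho+1)=\cO(\ell)$ in total, since $\rho\le2\ell$. Each other step increases $F$ by at most $\ell$, and is of one of three kinds.
\begin{itemize}
\item It has $g>K$. By (\ref{eq:budget}), there are at most $\eta(\rho+1)/8$ such steps.
\item It has $g\le K$ and is $(\vartheta/2)$-spread. Lemma~\ref{lem:spread} for independent sums gives $u+\vartheta K\ge\frac12\chi(\vartheta)-\vartheta\ge\vartheta(K+1)$. So $u\ge\vartheta$, and by (\ref{eq:budget}) there are $\cO(1)$ such steps.
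\item By Lemma~\ref{lem:cyclic}, every remaining $\sigma$-step starts where $D_\sigma\ge\log|\sigma|-C_1$, so that $\Psi_\sigma=\cO(1)$. From the first such step onwards, the $\sigma$-steps have $\sum v_t=\cO(1)$ by Lemma~\ref{lem:mono}, and hence $\sum g_t=\cO(1)$. Each step of this kind has $g>\zeta$, so there are $\cO(1)$ of them.
\end{itemize}
At the end of the initial part we therefore have $F\le(3\eta\rho/8+\cO(1))\ell\le(k-1)\ell$. A further step keeps $F\le k\ell$, so by induction $F\le(k-1)\ell$ throughout. By (\ref{eq:range}) and (\ref{eq:reserve}), the process stops, at $q$ say. Lemma~\ref{lem:cyclic} then gives
\begin{equation}\label{eq:saturated}
D_\sigma(q)\ge\log|\sigma|-13\zeta\qquad\text{for active }\sigma .
\end{equation}

\emph{Step 4: the leading digits.} If $\beta$ is not active, then $\ell_\tau\le\ell+\zeta$, and $\delta_\tau\ge D_\gamma(q)\ge\ell_\tau-14\zeta$. Otherwise, let $\omega=Y_{q\gamma}$ and $\omega'=Z_{q\beta}$, and write $Y=\omega+q\gamma Y'$ and $Z=\omega'+q\beta Z'$. Then
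\[
O=\beta\omega+\gamma\omega'+q\beta\gamma(Y'+Z').
\]
The conditional distributions of $Y'$ and $Z'$ form a pair of digits in $\Z$. By (\ref{eq:crt}) and (\ref{eq:saturated}), it has
\[
a'=\Fb(q)-D_\gamma(q),\qquad a=\Fb(q)-D_\beta(q),\qquad g=2\Phi(q)-D_\gamma(q)-D_\beta(q)=\cO(1).
\]
The only finite subgroup of $\Z$ is $\{0\}$, and the mean distance of $\nu_{\omega'}$ to it is $a/2\ge(h_p-k\ell)/2$. By (\ref{eq:reserve}) and Lemma~\ref{lem:spread}, the pair is $\zeta$-spread when $C$ is large.

Draw $\omega$ and $\omega'$ independently, and then couple $Y'$ and $Z'$ $\tau$-optimally. By Lemma~\ref{lem:mod} and (\ref{eq:crt}),
\[
\HH(O)\ge\HH(O_{q\beta\gamma})+\HH(O\mid\omega,\omega')\ge F(q)+D_\gamma(q)+D_\beta(q)+(1-\theta)a'+\theta a+\E\Gamma_\tau^\theta .
\]
With Lemma~\ref{lem:spread} and (\ref{eq:saturated}), this gives
\[
\delta_\tau\ge\theta\log\gamma+(1-\theta)\log|\beta|+2c\chi(\theta)-15\zeta
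\]
for every $\theta$. By Recall~\ref{rec:epi}, the maximum of the right side is $\ell_\tau-15\zeta\ge\ell_\tau-\eps$.
\end{proof}

Our lower bounds for $\delta_\infty$ hold for every prior. They also limit the min-entropy that survives under priors which are not uniform on their support.

\begin{corollary}
Let $p$ be any common prior on $\lr0{N-1}$. Put $\HH_2(p)=-\log\sum p^2$ and $\tilde p=p^2/\sum p^2$. Then
\[
\HH_\infty(Y\mid O)\le\HH_2(p)-\delta_\infty(\tilde p),
\]
and Theorems~\ref{thm:lower} and~\ref{thm:threshold} bound $\delta_\infty(\tilde p)$ from below with $h=\HH(\tilde p)$.
\end{corollary}

\begin{proof}
Couple $Y',Z'\sim\tilde p$ so as to maximise the entropy of $O'=\beta Y'+\gamma Z'$. Gibbs' inequality and (\ref{eq:vuln}) give
\[
\log\V(Y\mid O)\ge\HH(O')+\E\log\big(p(Y')p(Z')\big)=\HH(O')-\HH(\tilde p)-\HH_2(p).\qedhere
\]
\end{proof}

\section{Examples}
\label{sec:examples}

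\begin{example}
Let $h=b$, so that the prior is uniform on the whole range. If $R=1$, then $G_c=b+c$. If $R\ge2$, then every $d_n$ is at least $\ell$. Corollary~\ref{cor:main} gives a leakage of $\min(\log N,\log\gamma)+\cO(1)$. This agrees with \cite{ah}, where the number of outputs is $N^2$ for $N\le\gamma$ and $(|\beta|+\gamma)N-|\beta|\gamma$ otherwise.
\end{example}

\begin{example}
The minimum defining $G_c$ needs no search. By convexity of $h/n+cn$, and since $d_R\le h/(R-1)$, we have, up to an error of at most $c$,
\[
G_c(h)=\begin{cases}2\sqrt{ch}&\text{if }h\le cR^2,\\ d_R+cR&\text{if }h\ge cR^2.\end{cases}
\]
Take $h=\ell^2/8$ and let $\gamma$ grow. If $b\ge\ell^2/2$, the least min-entropy leakage is $(\frac12+o(1))\ell$. If $b\sim\ell^2/4$, it is $(\frac58+o(1))\ell$. If $b\sim\ell^2/8$, it is $(1+o(1))\ell$. Thus, with the function and the prior entropy held fixed, shortening the range moves the computation through all three regimes.
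\end{example}

\begin{example}
For $\tau=\infty$, Theorem~\ref{thm:threshold} says that
\[
|\beta A+\gamma A|\ge(1-\eps)(|\beta|+\gamma)|A|
\]
under either of the following conditions, where $C'$ depends only on $\eps$.
\begin{enumerate}
\item $A$ is any finite set of at least $C'\exp((\frac12+\eps)\log^2\gamma)$ integers.
\item $A$ has density at least $C'\exp(-(\frac12-\eps)r^2)$ in an interval of $\gamma^r$ integers, where $r\le\log\gamma$.
\end{enumerate}
By part 2 of the theorem, the constant $\frac12$ is optimal in both, as $\gamma$ and $r$ respectively tend to infinity. The second condition measures how robust the formula of \cite{ah} is. For inputs with a large number $r\le\log\gamma$ of digits, the formula remains an approximate lower bound until the attacker's prior knowledge $b-h$ reaches about $r^2/2$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have determined the least leakage of a three-party affine computation with independent inputs and a common prior, to the precision of Corollary~\ref{cor:main}, for all coefficients, ranges and prior entropies at once. Above the critical entropy, a loss of about $\log\gamma$ is a property of the function, and no common prior avoids it. Below the critical entropy, priors with suitably sized digits do better, by an amount that the range limits.

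Several questions remain. Our additive constants come from Freiman's theorem and we have not estimated them, so the formula does not yet give numerical guarantees for small inputs. It would be useful to replace the error $\eps n+C$ by an explicit term of lower order in $n$. With more than two honest parties, algebraic relations among the coefficients should also affect the answer, and we do not know a uniform formula in that setting.

\end{document}
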